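# Mutual Influence Regression with an Unknown Similarity Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mutual influence regression, actors affect one another when they are close in an attribute chosen by the analyst. We determine when the responses themselves can reveal what makes actors close. In each of $T$ periods, $n$ actors are linked to a few others with nearly the same value of an unknown index, an $s$-smooth function of $d$ observed attributes. No link is observed. We prove that the minimax mean squared error for the influence matrices has exact order
$$\min\{1,\ (n^{d-s}/T^{s})^{1/(s+d)}\}.$$
Hence a single cross-section reveals the network if and only if $s>d$. When $T=o(n^{d/s-1})$, no estimator improves asymptotically on the zero matrix in the worst case. When $s>3d$, the influence parameter is estimated to first order as if the network were known. For positive influence and a Lipschitz attribute density, we give a polynomial-time algorithm that is consistent whenever $T\ge n^{d/s-1+\eta}$ for some $\eta>0$, and so reaches the statistical threshold. The upper bound extends to several unknown indices.

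## 1. Introduction

Spillovers among firms, funds or people are measured through a weight matrix that says who influences whom. A map or a friendship survey sometimes supplies this matrix. Otherwise it has to be guessed, and the conclusions depend on the guess.

Let $Y_t\in\mathbb R^n$ collect the responses of $n$ actors in period $t=1,\dots,T$, and suppose that
$$Y_t=B_tY_t+\epsilon_t. \tag{1.1}$$
The mutual influence regression (MIR) model of Fan et al. (2022) takes $B_t$ to be a linear combination of similarity matrices. Each matrix links the actors whose values of one attribute differ by less than a cutoff. In their numerical work an actor has about ten neighbors per matrix. They estimate the coefficients consistently when either $n$ or $T$ grows, provided that the attributes and cutoffs are correctly specified.

This proviso is demanding. A fund may follow others of similar overall standing, where standing combines size, age and performance. Its ten closest peers in standing will then rarely be among its ten closest in any single attribute. Even a small error in the combination changes almost every link.

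Earlier work relaxes the choice of weights in three ways. One can select or combine matrices from a list (Gupta and Robinson, 2018; Zhang and Yu, 2018). One can estimate how weights decay with a given distance (Pinkse et al., 2002; Sun, 2016; Niu and Xu, 2026). One can also estimate individual weights from a long panel over which they stay fixed (Lam and Souza, 2020; de Paula et al., 2025). None of these approaches learns the distance itself from one cross-section.

In spatial statistics, Sampson and Guttorp (1992) estimate an unknown deformation of the plane, and Anderes and Chatterjee (2009) do so from one realization. There the map is invertible, so nearby sites are known to be dependent. An index collapses $d$ dimensions into one, and linked actors are typically far apart in attribute space. Two questions therefore arise. (i) When can the similarity rule be learned from the responses? (ii) Can it be learned in polynomial time?

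We answer (i) by finding the minimax rate for all $T$ and all $n$ above a constant. The threshold has a simple interpretation. Locating an $s$-smooth index to within the spacing $1/n$ between actors takes about $n^{d/s}$ bits, while the responses carry at most a constant multiple of $nT$. We show that this count is sharp. The upper bound needs neither normal errors nor an assumed identification condition. It follows the likelihood argument of Barron and Cover (1991), combined with bounds for similarity matrices that we prove here. The exponent is of the type found in boundary estimation (Mammen and Tsybakov, 1995).

We answer (ii) with a multiscale algorithm. An inaccurate index gets almost no link right. However, responses summed over wide bands around its level sets still carry a signal, which is enough to narrow the bands. Coarse-to-fine refinement appears in single-index regression (Hristache et al., 2001) and in frequency marching (Barnett et al., 2017). Our proof has to reuse one dependent sample at every scale, in a regime where the algorithm must pool many weak local comparisons.

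Section 2 gives the model and a general risk bound. Section 3 treats the minimax rate and inference, Section 4 the algorithm, and Section 5 several indices. Section 6 concludes. Conditions and proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. Model and Notation

Put $N=nT$, and let $Z_{it}$ be the attribute vector of actor $i$ in period $t$. For a real function $\psi$, called an index, define
$$A_{ij,t}(\psi)=1\{i\ne j,\ |\psi(Z_{it})-\psi(Z_{jt})|<1/n\}.$$
Let $W_t(\psi)$ be the row-normalized version of this matrix, with zero rows for actors without neighbors. We observe $(Z_{it},Y_{it})$ from (1.1) with
$$B_t=\lambda_0W_t(\psi_0), \tag{2.1}$$
where $\lambda_0$ and $\psi_0$ are unknown. The cutoff $1/n$ is a normalization, since any cutoff of that order can be absorbed into $\psi_0$. Fan et al. (2022) also multiply each link by a Gaussian factor. It equals $1-O(n^{-2})$ at this sparsity, and we omit it. We drop $t$ when discussing one period.

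An index is *regular* if $|\psi(Z)|\le C_1$ and $\psi(Z)$ has a density bounded by $C_1$, for a fixed constant $C_1$. Expected degrees are then bounded. We use the losses
$$\mathcal L(\hat B)=\frac1N\sum_{t=1}^T\|\hat B_t-B_t\|_F^2,\qquad \delta(\psi,\psi_0)=n\,P\{A_{12}(\psi)\ne A_{12}(\psi_0)\}.$$
The second is essentially the number of wrong links per actor in a new sample. For regular $\psi_0$,
$$\delta(\psi,\psi_0)\le Cn\|\psi-\psi_0\|_\infty, \tag{2.2}$$
because a link can change only if $|\psi_0(Z_1)-\psi_0(Z_2)|$ is within $2\|\psi-\psi_0\|_\infty$ of $1/n$.

Fix $s>1$ and $L\ge2$, and put $q=\lceil s\rceil-1$. Let $\Psi_s$ consist of the functions $\psi:\mathbb R^d\to\mathbb R$ such that

- $\psi(0)$ and all partial derivatives of orders $1,\dots,q$ are bounded by $L$ in absolute value;
- the derivatives of order $q$ are $(s-q)$-Hölder with constant $L$;
- $\partial\psi/\partial z_1\ge1/L$.

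The last requirement keeps actors from piling up at one index value.

### 2.2. Parameter Estimation

For $\theta=(\lambda,\sigma,\psi)$, let $\Delta_t=I_n-\lambda W_t(\psi)$ and $\Omega_t(\theta)=\sigma^{-2}\Delta_t^\top\Delta_t$. Up to a constant, the quasi-loglikelihood is
$$\ell(\theta)=\frac12\sum_{t=1}^T\{\log\det\Omega_t(\theta)-Y_t^\top\Omega_t(\theta)Y_t\}.$$
Let $\Theta_N$ be a grid of mesh $1/N$ in the set $\Theta$ of Condition (C2). Let $\mathcal F$ be a finite nonrandom set of regular indices, and let $\hat{\mathcal F}$ be a nonempty subset that may depend on the data. We take $\hat\theta=(\hat\lambda,\hat\sigma,\hat\psi)$ to maximize $\ell$ over $\Theta_N\times\hat{\mathcal F}$, and set $\hat B_t=\hat\lambda W_t(\hat\psi)$.

**Theorem 1.** *Under Conditions (C1)–(C2) in Appendix A, there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $T\ge1$,*
$$E\{\mathcal L(\hat B)+(\hat\lambda-\lambda_0)^2+\lambda_0^2\delta(\hat\psi,\psi_0)\}\le Ce_N,\qquad e_N=E\min_{\psi\in\hat{\mathcal F}}\delta(\psi,\psi_0)+\frac{\log(N|\mathcal F|)}{N}.$$

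The constants do not depend on the number of attributes. For example, take attributes in $[0,1]^d$ and regular linear indices $\beta^\top z$ with $\|\beta\|_1\le L$ and at most $k$ nonzero coefficients. A net of radius $1/(nN)$ gives $e_N=O\{k\log(dN)/N\}$.

## 3. Minimax Rate and Inference

### 3.1. The Threshold for Learning the Network

Define
$$r_{nT}=n\,(n^2T)^{-s/(s+d)}=(n^{d-s}/T^s)^{1/(s+d)}.$$

**Theorem 2.** *Assume Conditions (C1)–(C3) in Appendix A, $n\ge n_0$ and $T\ge1$.*

*(i) Let $\hat{\mathcal F}=\mathcal F\subset\Psi_s$ be a smallest net of $\Psi_s$ of radius $r_{nT}/n$ in the supremum norm on $[0,1]^d$. Then $e_N\le Cr_{nT}$ and $E\mathcal L(\hat B)\le C\min(1,r_{nT})$.*

*For (ii) and (iii), let the attributes be uniform, the errors standard normal, and $\lambda_0$ known with $|\lambda_0|\ge\varsigma$.*

*(ii) Every estimator satisfies $\sup_{\psi_0\in\Psi_s}E\mathcal L(\hat B)\ge c\min(1,r_{nT})$, for a constant $c>0$.*

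*(iii) If $r_{nT}\to\infty$, then $\inf_{\hat B}\sup_{\psi_0\in\Psi_s}E\mathcal L(\hat B)/E\mathcal L(0)\to1$.*

Thus uniformly consistent estimation is possible exactly when $T/n^{d/s-1}\to\infty$. If $s>d$, growth of either $n$ or $T$ suffices, as it does with known weights. If $s=d$, the rate is $T^{-1/2}$ whatever the number of actors. If $s<d$ and $T$ is fixed, part (iii) shows that no nonvanishing share of the influence matrix can be recovered.

Structure lowers the threshold. Additive indices have metric entropy $O(\rho^{-1/s})$ at radius $\rho$. For them, the proof of (i) gives the same bound with $d$ replaced by 1, so one cross-section suffices for every $s>1$.

### 3.2. Inference on the Influence Parameter

Let $(\tilde\lambda,\tilde\sigma)$ maximize $\ell(\cdot,\cdot,\hat\psi)$ over $\Theta$. Let $(\lambda^*,\sigma^*)$ maximize $\ell(\cdot,\cdot,\psi_0)$, so that it is the quasi-maximum likelihood estimator (QMLE) based on the true network.

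**Theorem 3.** *Under Conditions (C1)–(C2) in Appendix A, with $|\lambda_0|\ge\varsigma$, $n\ge n_0$ and $N\to\infty$,*
$$|\tilde\lambda-\lambda^*|+|\tilde\sigma-\sigma^*|=O_p(e_N\log N).$$

In the setting of Theorem 2, $r_{nT}\le N^{(d-s)/(s+d)}$. The difference is therefore $o_p(N^{-1/2})$ for every $T$ once $s>3d$. Any root-$N$ limit law for the QMLE with known weights (see Lee, 2004; Fan et al., 2022) then carries over unchanged. No sample splitting is needed.

## 4. A Polynomial-Time Algorithm

The net in Theorem 2 is too large to search. We now build a short list $\hat{\mathcal F}$ from the data.

Write $z=(z_1,x)$ and $Z_{it}=(Z_{it1},X_{it})$. The level set $\{\psi_0=v\}$ is a graph $z_1=g(v,x)$. The algorithm maintains a piecewise polynomial guess $G(u,x)$ of these graphs, called a *chart*.

Given $\eta>0$, choose $\alpha\in(q,s)$ and $\kappa\in(0,1)$ with $(d+5\kappa)/\alpha\le d/s+\eta$. Take an integer $M\ge(d+1)L+1$, and put
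$$\tau_j=2^{-j},\qquad b_j=\tau_j^\alpha,\qquad \Gamma_j=(nb_j)^{1/2}\tau_j^{-\kappa},$$
$$j_0=\lceil(2d)^{-1}\log_2\log n\rceil,\qquad J=\max\{j:b_j\ge1/n\}.$$
A *level-$j$ cell* is a product $I\times Q$ of a dyadic interval $I\subset[-M,M)$ and a dyadic cube $Q\subset[0,1)^{d-1}$, both of side $\tau_j$. Polynomials on a cell have degree at most $q$ in each variable. Their coefficients refer to the cell rescaled to the unit cube.

**Step 1.** List all charts $G_{j_0}$ that are polynomial on each level-$j_0$ cell, with coefficients in $\tau_{j_0}^s\mathbb Z\cap[-j_0,j_0]$. Run Step 2 from each of them.

**Step 2.** For $j=j_0,\dots,J$, compute the band sums
$$\zeta_t(u)=\sum_{i>n/2}Y_{it}\,1\{|Z_{it1}-G_j(u,X_{it})|\le b_j\}.$$
On a level-$j$ cell $I\times Q$, the candidates are $P=G_j+b_jp$, where $p$ is a polynomial with coefficients in $\tau_j\mathbb Z\cap[-j_0,j_0]$. For each candidate compute
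$$\xi_t(u)=\sum_{i\le n/2}Y_{it}\,1\{X_{it}\in Q\}\Big(1-\frac{\{Z_{it1}-P(u,X_{it})\}^2}{(j_0^2b_j)^2}\Big)_+,\qquad S(P)=\sum_t\int_I\xi_t(u)\,[\zeta_t(u)]\,du.$$
Here $[\cdot]$ truncates to $[-\Gamma_j,\Gamma_j]$. On each cell, let $G_{j+1}$ be a candidate that maximizes $S$.

**Step 3.** Keep the outputs $G=G_{J+1}$ with $0<\partial_uG\le2L$ on every cell. Let $\psi_G(z)$ be the smallest solution $u$ of $G(u,x)=z_1$, or $z_1$ if there is none. Let $\hat{\mathcal F}$ consist of these indices and the index $z_1$, and compute $\hat\theta$ as in Section 2.2.

**Theorem 4.** *Under Conditions (C1)–(C4) in Appendix A, suppose that $n\to\infty$ and $T\ge n^{d/s-1+\eta}$. Then the algorithm takes a number of operations polynomial in $N$, and*
$$E\{\mathcal L(\hat B)+(\hat\lambda-\lambda_0)^2+\delta(\hat\psi,\psi_0)\}\to0$$
*uniformly over the model. In particular, this holds with $T=1$ whenever $s>d$.*

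Operations here are arithmetic, comparisons, logarithms, and root extraction for univariate polynomials of fixed degree. The lower bounds in Theorem 2 apply under (C4), so the exponent $d/s-1$ cannot be improved.

The threshold can also be seen in Step 2. Bands of width $b_j$ supply about $T/b_j$ sums, and refining the chart involves about $\tau_j^{-d}$ coefficients. When $s>d$, the first number grows faster than the second, so each refinement makes the next one easier.

## 5. Several Unknown Similarity Matrices

For fixed $K$, now let
$$B_t=\sum_{k=1}^K\lambda_{0k}W_t(\psi_{0k}).$$
The MIR model corresponds to known indices proportional to individual attributes. Define $\ell$ with $\Delta_t=I_n-\sum_k\lambda_kW_t(\psi_k)$. Maximize it over a grid of mesh $1/N$ for the coefficients and $\sigma$, and over a smallest internal net of radius $r_{nT}/n$ in the class of index tuples in Condition (C5).

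**Theorem 5.** *Under Conditions (C1) and (C5) in Appendix A, for $n\ge n_0$ and $T\ge1$, we have $E\mathcal L(\hat B)\le C\min(1,r_{nT})$. After relabeling, the same bound holds for $E\sum_k\{(\hat\lambda_k-\lambda_{0k})^2+\delta(\hat\psi_k,\psi_{0k})\}$.*

One cross-section can therefore separate several superimposed channels of influence when $s>d$.

## 6. Conclusion

The similarity rule in mutual influence regression need not be specified in advance. It can be learned exactly when $nT$ outgrows $n^{d/s}$. For positive influence and a Lipschitz attribute density, an arbitrarily small polynomial margin makes this possible in polynomial time.

Several questions remain. Theorem 4 proves consistency but not the minimax rate. Its running time has a large exponent, and we have not implemented the algorithm. We do not know whether $s>3d$ is necessary for the equivalence in Section 3.2. Finally, our attributes are exogenous and drawn afresh in each period. Persistent attributes may change the dependence on $T$, although they do not affect the results for one cross-section.

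## Appendix

Appendix A contains the conditions and four lemmas. Appendices B–F prove Theorems 1–5. Positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $T$. We always take $n\ge n_0$.

### Appendix A: Technical Conditions and Useful Lemmas

Fix $C_0\ge3$ and $\varsigma\in(0,1/2)$.

**(C1)** The $Z_{it}$ are iid. The $\epsilon_{it}$ are iid and independent of the attributes, with mean 0, variance $\sigma_0^2$ and $E\exp(\epsilon_{it}^2/C_0)\le2$.

**(C2)** The index $\psi_0$ is regular, and $(\lambda_0,\sigma_0)\in\Theta=[-1+\varsigma,1-\varsigma]\times[1/C_0,C_0]$.

**(C3)** The attributes have a density $f\le C_0$ on $[0,1]^d$, with $d\ge2$ fixed, and $\psi_0\in\Psi_s$.

**(C4)** We have $\lambda_0\ge\varsigma$. On $[0,1]^d$, the density $f$ is $C_0$-Lipschitz and at least $1/C_0$.

**(C5)** The attributes are as in (C3). The parameter space is given by $\sum_k|\lambda_k|\le(1-\varsigma)/\sqrt2$ and $\sigma\in[1/C_0,C_0]$. Each $\psi_k$ lies in $\Psi_s$ after some reordering of the attributes. For $k\ne l$, the pairs $(z,z')\in[0,1]^{2d}$ linked by both $\psi_k$ and $\psi_l$ have volume at most $c_0/n$, for a sufficiently small constant $c_0$. The $2^K$ subset sums of the true coefficients differ pairwise by at least $\varsigma$.

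Under (C3) we take $C_1\ge\max\{M,(2L+1)C_0\}$, so that every member of $\Psi_s$ is regular. Condition (C4) is used only for the algorithm. Condition (C5) says that the channels are distinct. For individual attributes, the overlap in (C5) is $O(n^{-2})$.

Every regular index satisfies
$$P\{A_{12}(\psi)=1\mid Z_1\}\le C/n,\qquad P\{A_{12}(\psi)=1\}\ge c/n. \tag{A.1}$$
For the second bound, cut the range of $\psi$ into $O(n)$ half-open intervals of length $1/n$ and apply the Cauchy–Schwarz inequality.

**Lemma 1.** *The following hold for every index and every configuration of attributes.*

*(i) The column sums of $W$ are at most 2, and those of $W^k$ are at most $10k$.*

*(ii) On $\Theta$, the absolute row and column sums of $\Delta^{-1}$ are at most $C$, and the eigenvalues of $\Omega$ lie in $[c,C]$.*

*(iii) If changing one actor's attributes turns $W$ into $W'$, then $\sum_{i,j}|W_{ij}-W'_{ij}|\le10$.*

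**Proof.** Let $m_i$ be the degree of actor $i$, and fix an actor $l$. Split its neighbors into those with index at most that of $l$ and the rest. Let $\mathcal S$ be a nonempty one of these two sets, of size $m$. Since $\mathcal S\cup\{l\}$ is a clique, $m_v\ge m$ for $v\in\mathcal S$. Thus $\sum_{v\in\mathcal S}1/m_v\le1$, which proves the bound for $W$.

The contribution of $\mathcal S$ to column $l$ of $W^k$ is $\sum_i\sum_{v\in\mathcal S}(W^{k-1})_{iv}/m_v$. By reversibility, $(W^{k-1})_{iv}/m_v=(W^{k-1})_{vi}/m_i$. So the actors with $m_i>m$ contribute at most 1 in total.

Every other actor contributes at most $1/m$, and only if its index is within $k/n$ of that of $l$. This range is covered by $2k$ cliques, each containing at most $m+1$ actors of degree at most $m$. The column sum is therefore at most $2(1+4k)\le10k$.

Part (ii) follows from the Neumann series and the bound $\|H\|^2\le\|H\|_1\|H\|_\infty$. For (iii), deleting the links of $l$ changes row $l$ by at most 1 in absolute sum, and a neighbor's row by at most $2/m_v$. The total is at most 5, and inserting the new links costs at most 5 more. ∎

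In the next lemma, write $z\sim z'$ if at least one of a fixed number of regular indices links $z$ and $z'$. Two actors form an *isolated pair* if no third actor is related to either of them.

**Lemma 2.** *Let $h$ be symmetric, with $0\le h\le C$ and $h(z,z')=0$ unless $z\sim z'$. Let $V$ be the sum of $h(Z_i,Z_j)$ over the isolated pairs in one period. Then, for $0\le a\le1$,*
$$Ee^{-aV}\le\exp\{-c\,a\,n^2Eh(Z_1,Z_2)\}.$$

**Proof.** Reveal the actors in order, and let $P_Z$ be the law of $Z$. After $k$ actors, let $V_2$ be the sum over the pairs that are isolated among these $k$. With $l$ ranging over the revealed actors, put
$$V_1=n\sum_{i\le k}\int h(Z_i,z)\,1\{\text{no }Z_l,\ l\ne i,\text{ is related to }Z_i\text{ or }z\}\,P_Z(dz),$$
$$V_0=n^2\iint h(z,z')\,1\{\text{no }Z_l\text{ is related to }z\text{ or }z'\}\,P_Z(dz)P_Z(dz').$$
The next actor adds new terms to $V_2$ and $V_1$. These gains are bounded by $C$, with conditional means $V_1/n$ and $V_0/n$.

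The next actor also removes terms. By (A.1), each term is removed with conditional probability at most $C/n$. We check that the total losses are bounded by $C$.

- The new actor's neighborhood is covered by boundedly many cliques. It therefore meets boundedly many linked isolated pairs, and boundedly many actors without neighbors. Each of these carries bounded weight.
- In $V_1$, each $z$ is counted for at most one $i$, and the points $z$ related to the new actor have probability at most $C/n$.
- The loss in $V_0$ is at most $Cn^2(C/n)^2$.

For bounded $x,y\ge0$ we have $e^{x-y}\le1+Cx-cy$. Let primes denote updated values. For $a_0,a_1,a_2\in[0,1]$ it follows that
$$E\Big\{e^{-\sum_ia_iV_i'}\,\Big|\,Z_1,\dots,Z_k\Big\}\le\exp\Big\{-\Big(1-\frac Cn\Big)\sum_ia_iV_i-\frac cn(a_2V_1+a_1V_0)\Big\},$$
where $c\le C$. Iterate backward from $(a_2,a_1,a_0)=(a,0,0)$. The coefficients stay in $[0,1]$. After $n$ steps,
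$$a_0=a\binom n2(c/n)^2(1-C/n)^{n-2},$$
which is at least a constant multiple of $a$. Initially $V_0=n^2Eh$ and $V_1=V_2=0$. ∎

Call a pair *discordant* if exactly one of $\psi$ and $\psi_0$ links it. Let $R_t(\psi)$ count the actors in discordant pairs. This is the number of rows in which $W_t(\psi)$ and $W_t(\psi_0)$ differ.

**Lemma 3.** *For regular $\psi,\psi_0$ and $0\le a\le c$, we have $Ee^{aR_t(\psi)}\le\exp\{Can\,\delta(\psi,\psi_0)\}$.*

**Proof.** Each actor counted by $R_t$ is discordant with an earlier or a later actor. By symmetry and the Cauchy–Schwarz inequality, it suffices to treat the number $R^-$ of actors of the first kind.

Let $p(z)$ be $n$ times the probability that $Z$ is discordant with $z$. Then $p\le C$ and $Ep(Z)=\delta$. Put $U_k=\sum_{i\le k}p(Z_i)$, and let $R_k^-$ be the count among the first $k$ actors. Actor $k+1$ is counted with conditional probability at most $U_k/n$. Hence, for $a,b\in[0,1]$,
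$$E\{e^{aR^-_{k+1}+bU_{k+1}}\mid Z_1,\dots,Z_k\}\le\exp\{aR_k^-+(b+Ca/n)U_k+Cb\delta\}.$$
Iterate backward from $b=0$. Throughout, $b\le Ca\le1$, and the claim follows. ∎

**Lemma 4.** *Under (C1)–(C2), suppose that a function of the data satisfies*
$$|\Phi(Z,Y)-\Phi(Z',Y')|\le\Lambda\sum_{i,t}\big(|Y_{it}-Y'_{it}|+|Y_{it}|1\{Z_{it}\ne Z'_{it}\}\big).$$
*Then $P(|\Phi-E\Phi|>y)\le4\exp\{-cy^2/(N\Lambda^2)\}$.*

**Proof.** Condition on $Z$ and reveal the errors in order. By Lemma 1(ii), the martingale differences are bounded by $C\Lambda(|\epsilon_{it}|+1)$. They are thus conditionally sub-Gaussian with variance proxy $C\Lambda^2$. This controls $\Phi-E(\Phi\mid Z)$.

Now change one attribute vector while keeping the errors fixed. Then $Y'-Y=\lambda_0\Delta'^{-1}(W'-W)Y$. By Lemma 1 and the bound $E(|Y_{it}|\mid Z)\le C$, the function $E(\Phi\mid Z)$ changes by at most $C\Lambda$. The bounded differences inequality completes the proof. ∎

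### Appendix B: Proof of Theorem 1

We first compare two distances on the parameter space, then bound exponential moments, and finally maximize over the candidates.

**Step I.** Write $A=A_{12}(\psi)$ and $A_0=A_{12}(\psi_0)$, and define
$$D(\theta)=(\sigma-\sigma_0)^2+nE(\lambda A-\lambda_0A_0)^2.$$
We claim that
$$D(\theta)\asymp(\sigma-\sigma_0)^2+(\lambda-\lambda_0)^2+\lambda_0^2\delta(\psi,\psi_0). \tag{B.1}$$
The upper bound on $D$ follows from (A.1). For the lower bound, let $c$ be as in (A.1). If $E(AA_0)\ge c/(2n)$, then $(\lambda-\lambda_0)^2\le CD$ directly. Otherwise both $P(A>A_0)$ and $P(A<A_0)$ are at least $c/(2n)$, so $\lambda^2+\lambda_0^2\le CD$ and the same conclusion holds. Finally, $\lambda_0^2\delta\le2D+C(\lambda-\lambda_0)^2$. This proves (B.1).

**Step II.** Put
$$F_\theta=\sum_t\|\Omega_t(\theta)-\Omega_t(\theta_0)\|_F^2,\qquad R_\theta=N(\sigma-\sigma_0)^2+N(\lambda-\lambda_0)^2+\lambda_0^2\sum_tR_t(\psi).$$
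Rows of $W$ have Euclidean norm at most 1. Lemmas 1 and 3 and (B.1) therefore give, for $0\le a\le c$,
$$F_\theta+\sum_t\|\lambda W_t(\psi)-B_t\|_F^2\le CR_\theta,\qquad Ee^{aR_\theta}\le e^{CaND(\theta)}. \tag{B.2}$$

Consider a pair that is linked and isolated in the union of the graphs of $\psi$ and $\psi_0$. It forms a $2\times2$ block of both precision matrices. The block of $\Omega(\theta)$ has eigenvectors $(1,\pm1)^\top$ and eigenvalues $(1\mp\lambda A)^2/\sigma^2$. These eigenvalues determine $(\sigma,\lambda A)$ in a Lipschitz manner. Hence the squared distance between the two blocks is at least $ch$, where
$$h=(\sigma-\sigma_0)^2A_0+(\lambda A-\lambda_0A_0)^2.$$
Different such pairs give disjoint blocks, and $nEh\ge cD$. Lemma 2 and independence across periods yield, for $0\le a\le c$,
$$Ee^{-aF_\theta}\le e^{-caND(\theta)}. \tag{B.3}$$

Given $Z$, the mean of $\ell(\theta_0)-\ell(\theta)$ is $\frac12\sum(\mu-1-\log\mu)$, summed over the eigenvalues $\mu$ of the matrices $\Omega_t(\theta_0)^{-1}\Omega_t(\theta)$. By Lemma 1, this mean lies between $cF_\theta$ and $CF_\theta$.

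The centered part is a quadratic form in the errors, whose matrix $H$ satisfies $\|H\|\le C$ and $\|H\|_F^2\le CF_\theta$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For independent centered errors with bounded sub-Gaussian norm,
$$E\exp\{a(\epsilon^\top H\epsilon-E\epsilon^\top H\epsilon)\}\le\exp(Ca^2\|H\|_F^2)\quad\text{for }|a|\le c/\|H\|.$$
Fix a sufficiently small constant $a>0$. Together with (B.2) and (B.3), this gives
$$Ee^{a\{\ell(\theta)-\ell(\theta_0)\}}\le e^{-cND(\theta)},\qquad Ee^{a\{\ell(\theta_0)-\ell(\theta)\}}\le e^{CND(\theta)}. \tag{B.4}$$

**Step III.** Let $\mathcal H=\log|\Theta_N\times\mathcal F|\le C\log(N|\mathcal F|)$. If $Ee^{U_\theta}\le1$ for each candidate, Jensen's inequality gives $E\max_\theta U_\theta\le\mathcal H$.

Let $\bar\theta$ minimize $D$ over $\Theta_N\times\hat{\mathcal F}$. Since $\ell(\hat\theta)\ge\ell(\bar\theta)$, (B.4) implies
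$$cN\,ED(\hat\theta)\le aE\{\ell(\theta_0)-\ell(\hat\theta)\}+\mathcal H\le CN\,ED(\bar\theta)+2\mathcal H.$$
Thus $ED(\hat\theta)\le Ce_N$. The same maximal inequality applied to (B.2) gives
$$ER_{\hat\theta}\le CNe_N. \tag{B.5}$$
The theorem follows from (B.1), (B.2) and (B.5). ∎

### Appendix C: Proof of Theorem 2

**Part (i).** A Hölder ball of order $s$ on $[0,1]^d$ has supremum-norm entropy at most $C\rho^{-d/s}$ at radius $\rho$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By (2.2),
$$e_N\le C\{n\rho+(\rho^{-d/s}+\log N)/N\}.$$
At $\rho=(nN)^{-s/(s+d)}=r_{nT}/n$ this is at most $Cr_{nT}$. Also $\mathcal L(\hat B)\le4$ always.

**A family of indices.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, positive exactly on $(0,1)^d$, and equal to 1 on $[1/4,3/4]^d$. Divide $[0,1]^d$ into cubes $Q$ of side $\tau$ with lower corners $z_Q$. For $\xi_Q\in[0,1]$, define
$$\psi_\xi(z)=z_1+\rho\sum_Q\xi_Q\,\chi\{(z-z_Q)/\tau\},\qquad\rho=c_1\tau^s.$$
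For a small constant $c_1\le1$, all these functions lie in $\Psi_s$. Moreover, $z_1\mapsto\psi_\xi(z_1,x)$ maps $[0,1]$ onto itself with slope in $[1/2,2]$.

**Part (ii).** We adapt Assouad's method (Tsybakov, 2009, Chapter 2). Let $1/\tau$ be the least multiple of 4 that exceeds $\max\{n^{1/s},(nN)^{1/(s+d)}\}$. Then
$$\rho\le1/n,\qquad n\rho\asymp\min(1,r_{nT}),\qquad\mu:=nN\tau^d\rho\le1.$$
Draw the $\xi_Q$ independently and uniformly from $\{0,1\}$. Fix a cube $Q$ contained in $\{1/4\le z_1\le3/4\}$, and fix the other coordinates of $\xi$. Let $\psi^0$ and $\psi^1$ be the two resulting indices.

A pair discordant between them has a member in $Q$ and an index distance within $\rho$ of $1/n$. Hence $N\delta(\psi^0,\psi^1)\le C\mu$.

Conversely, suppose that $Z_1$ lies in the part of $Q$ where the bump equals 1, that $X_2$ lies outside the projection of $Q$, and that
$$1/n\le\psi^0(Z_2)-\psi^0(Z_1)<1/n+\rho.$$
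The pair is then discordant, and this event has probability at least $c\tau^d\rho$. Therefore $N\delta(\psi^0,\psi^1)\asymp\mu$.

Apply Lemma 2 to the indicator of discordance. With probability at least $1-e^{-c\mu}\ge c'\mu$, some period contains an isolated discordant pair. On that event, the two influence matrices differ by $|\lambda_0|$ in the row of an actor in $Q$.

By Step II of Appendix B, the Kullback–Leibler divergence between the two response laws, given $Z$, is at most $C$ times the number of differing rows. Its mean is at most $C\mu$. By Markov's inequality, it exceeds a sufficiently large constant $C_2$ with probability at most $c'\mu/2$.

Two densities with divergence at most $C_2$ satisfy $\int\min(p_0,p_1)\ge e^{-C_2}/2$ (Tsybakov, 2009, Lemma 2.6). Consequently, the expected squared error of any estimator in the rows belonging to $Q$, averaged over $\xi_Q$, is at least $c\mu$.

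These sets of rows are disjoint for different cubes, and there are $\tau^{-d}/2$ eligible cubes. The Bayes risk is thus at least $c\tau^{-d}\mu/N=cn\rho$.

**Part (iii).** Now $n^{d/s}/N\to\infty$. Take $1/\tau=\lceil(Nn^{d/s})^{1/(2d)}\rceil$. Then $N\tau^d\to0$ and $\nu:=(n\rho)^{-1/2}\to0$. Draw the $\xi_Q$ independently and uniformly from $[0,1]$.

Call an observation *tame* if no other observation, in any period, lies in its cube, and if the bump is at least $\nu$ at its position. The expected number of observations that are not tame is $o(N)$. Given $Z$, the index values of tame observations are independent, with densities at most $1/(\rho\nu)$. Each is therefore within $1/n$ of a given value with probability at most $2\nu$.

Let $\bar W_t=E(W_t\mid Y,Z)$, where $W_t=W_t(\psi_\xi)$. Its row sums are at most 1 and its column sums are at most 2. For tame $(i,t)$, define
$$U_{it}=\sum_{j<i:\ (j,t)\text{ tame}}A_{ij,t}(\psi_\xi)\,(\bar W_{t,ij}+\bar W_{t,ji})\in[0,3].$$
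Fix $(Y,Z)$ and draw $\xi$ afresh from its prior. Given the earlier tame index values, $U_{it}$ has mean at most $6\nu$. With $a=\frac13\log(1/\nu)$, this gives $E_\xi\exp(a\sum U_{it})\le3^N$.

Under the actual joint law, the variational formula for relative entropy now gives
$$aE\sum U_{it}\le I(\xi;Y\mid Z)+N\log3.$$
The mutual information is at most the mean divergence of the response law from $N(0,I_N)$, which is $O(N)$ by Lemma 1. Since $a\to\infty$ and $W_{t,ij}\le A_{ij,t}$,
$$E\sum_t\|\bar W_t\|_F^2=E\sum_t\langle W_t,\bar W_t\rangle\le E\sum U_{it}+o(N)=o(N).$$

The Bayes estimator $\lambda_0\bar W_t$ thus improves on the average risk of the zero matrix by only $o(1)$. Lemma 2 and Jensen's inequality give $E\mathcal L(0)\ge c$. The ratio of the two average risks tends to 1, which proves (iii). ∎

### Appendix D: Proof of Theorem 3

Use the coordinates $(a,b)=(1/\sigma,\lambda/\sigma)$, in which $\Theta$ is convex. Then
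$$\ell=\sum_t\big\{\log\det(aI_n-bW_t)-\tfrac12\|aY_t-bW_tY_t\|^2\big\}.$$
Write $\ell_0$ and $\hat\ell$ for this function at $\psi_0$ and $\hat\psi$.

Each $W_t$ is similar to a symmetric matrix and has trace zero. Differentiating the log-determinant through its eigenvalues shows that the Hessian of $\ell_0$ is at most $-c\,\mathrm{diag}(N,\sum_t\mathrm{tr}W_t^2)$. Every linked isolated pair adds 2 to $\mathrm{tr}W_t^2$. So, by Lemma 2, $\ell_0$ is $cN$-strongly concave with probability tending to 1.

The matrices $W_t(\hat\psi)$ and $W_t(\psi_0)$ differ in $R=\sum_tR_t(\hat\psi)$ rows in total, and $R=O_p(Ne_N)$ by (B.5). The derivatives of the log-determinants then differ by traces of matrices of bounded norm and total rank at most $2R$. The derivatives of the quadratic parts differ by at most $CR\max Y_{it}^2$. Since $\max|Y_{it}|\le\max|\epsilon_{it}|/\varsigma$,
$$\sup_\Theta\|\nabla\hat\ell-\nabla\ell_0\|=O_p(Ne_N\log N).$$

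Let $\tilde x$ and $x^*$ be the two maximizers. Strong concavity and the first-order inequalities on a convex set give
$$cN\|\tilde x-x^*\|^2\le\langle\nabla\hat\ell(\tilde x)-\nabla\ell_0(\tilde x),\ \tilde x-x^*\rangle.$$
The theorem follows. ∎

### Appendix E: Proof of Theorem 4

We follow the run from one accurate starting chart. Step I records deterministic properties of that run, and Step II controls the scores uniformly. Steps III–IV show that most cells stay aligned with the true level sets. Step V converts alignment into correct links.

Write $\omega$ for any quantity that is $O\{(\log n)^{-c}\}$, uniformly in the stage and the cell. Since $j_0\asymp\log\log n$, both $j_0^C\tau_j^c$ and $e^{-cj_0}$ are of this form. The assumption on $T$ and the bound $\tau_j^{-\alpha}\le n$ give
$$T/b_j\ge\tau_j^{-d-5\kappa}\qquad(j_0\le j\le J). \tag{E.1}$$

**Step I.** By the implicit function theorem, $g$ has bounded Hölder norm of order $s$ on the relevant bounded domain, and $1/L\le\partial_vg\le L$. Rounding its Taylor polynomials gives a starting chart with
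$$|G_{j_0}-g|\le C\tau_{j_0}^s,\qquad|\partial_uG_{j_0}-\partial_ug|\le C\tau_{j_0}^{s-1}.$$
Call a chart *reachable* if some choices of candidates produce it from this start.

Stage $i$ changes values by at most $Cj_0b_i$ and slopes by at most $Cj_0b_i/\tau_i$. Also $\sum_{i\ge j_0}j_0b_i/\tau_i=o(1)$. Hence every reachable chart is within $Cj_0b_{j_0}$ of $g$ and has slope in $[1/(2L),2L]$. For each $x$, its jumps in $u$ have total size $o(1)$.

Let $P$ be reachable by the end of stage $j$. We claim that, for every $z$, the set
$$\mathcal U=\{u:|z_1-P(u,x)|\le j_0^2b_j\}\quad\text{has length at most }j^Cb_j. \tag{E.2}$$
Comparison with $g$ shows that $\mathcal U$ meets at most two level-$j_0$ intervals. For $i\le j$, the chart $P$ is within $Cj_0b_i$ of its ancestor $G_i$. So the part of $\mathcal U$ in a level-$i$ interval has diameter at most
$$Cj_0^2b_i\le\tau_i^{(1+\alpha)/2}.$$
That part meets at most three intervals of level $\min\{j,\lceil(1+\alpha)i/2\rceil\}$. We reach level $j$ after $O(\log j)$ repetitions. Thus $\mathcal U$ meets at most $j^C$ level-$j$ intervals, which proves (E.2).

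**Step II.** Fix $j$ and drop it from $b$, $\tau$ and $\Gamma$. For nonrandom $G_j$ and $P$, let $\bar S(P)=E\sum_t\int_I\xi_t\zeta_t\,du$. We show that, with probability at least $1-\exp(-\tau^{-d})$, every reachable $G_j$ satisfies
$$\sum_{\text{cells}}\max_P|S(P)-\bar S(P)|\le4Nb\tau^\kappa. \tag{E.3}$$

Fix $G_j$, one candidate on each cell, and one sign for each cell. There are at most $\exp(Cj\tau^{-d})$ such choices. For $u\in I$, let $\Xi_t(u)$ be the signed sum of the $\xi_t(u)$ over all $Q$. Define
$$\Phi_1=\sum_t\int[\Xi_t][\zeta_t]\,du,\qquad\Phi_2=\sum_t\int\Gamma(|\Xi_t|-\Gamma)_+\,du.$$
The signed sum of the scores differs from $\Phi_1$ by at most $\Phi_2$.

Given $Z$, Lemma 1 shows that $\Xi_t(u)$ and $\zeta_t(u)$ are sub-Gaussian, with variance proxy at most $C$ times the number of actors in the band. Since $nb\ge1$, their fourth moments are at most $C(nj_0^2b)^2$. Therefore
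$$E\big|\Xi_t\zeta_t-[\Xi_t][\zeta_t]\big|+E\,\Gamma(|\Xi_t|-\Gamma)_+\le\frac{C(nj_0^2b)^2}{\Gamma^2}=Cj_0^4\,nb\,\tau^{2\kappa}.$$
It follows that $E\Phi_2\le Nb\tau^\kappa$, and that $E\Phi_1$ is within $Nb\tau^\kappa$ of the signed sum of the $\bar S$.

By (E.2), both $\Phi_1$ and $\Phi_2$ satisfy the hypothesis of Lemma 4 with $\Lambda=\Gamma j^Cb$. Each deviates from its mean by more than $Nb\tau^\kappa$ with probability at most
$$4\exp\{-cT\tau^{4\kappa}/(bj^C)\}\le4\exp(-c\tau^{-d-\kappa}j^{-C}),$$
by (E.1). A union bound proves (E.3). With probability tending to 1, it holds at all stages, and we work on that event. Because (E.3) is uniform in $G_j$, it applies to the charts chosen from the data.

**Step III.** Call a level-$j$ cell *noisy* if $\max_P|S(P)-\bar S(P)|>Nb_j\tau_j^{d+\kappa/2}$. By (E.3), these cells have total volume at most $4\tau_j^{\kappa/2}$.

Call a level-$j_0$ cell *inner* if $g\in[\tau_{j_0},1-\tau_{j_0}]$ throughout it, and *outer* if $g\notin[-\tau_{j_0},1+\tau_{j_0}]$ throughout it. Subcells inherit these labels. The remaining level-$j_0$ cells have total volume $O(\tau_{j_0})$. On an outer cell, the bands around a reachable chart miss the support of the attributes.

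Let $\mathcal N_j$ be the union of those remaining cells and the noisy cells of stages before $j$. Its volume is at most $\varepsilon=C\tau_{j_0}^{\kappa/2}$.

Fix $\nu>0$. A dyadic interval $I$ of level at least $j_0$ is *alive* if the following hold.

- The inner cubes over its level-$j_0$ ancestor have total volume at least $\nu$.
- For every dyadic $I'\supset I$ of level $i\ge j_0$, including $I$, the set $\mathcal N_i$ covers at most a fraction $\sqrt\varepsilon$ of $I'\times[0,1)^{d-1}$.

The maximal intervals violating the second condition are disjoint, so their total length is at most $\sqrt\varepsilon$.

A level-$j$ cell is *good* if it is inner, lies outside $\mathcal N_j$, and its interval is alive. A good cell beyond level $j_0$ has a parent that is good and not noisy. At every level, the cells that are neither good nor outer have total volume at most
$$2M\nu+2\sqrt\varepsilon. \tag{E.4}$$

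**Step IV.** Constants in this step may depend on $\nu$. The algorithm may relabel the level sets slightly, and we track the labels by functions $\gamma_j$. Let $\gamma_{j_0}(u)=u$. We construct $\gamma_{j+1}-\gamma_j$ to be, on each level-$j$ interval, a polynomial of degree at most $q$ bounded by $Cb_j$. We prove by induction that
$$|G_j(u,x)-g\{\gamma_j(u),x\}|\le\omega b_j\quad\text{on good level-}j\text{ cells}. \tag{E.5}$$
This holds for $j=j_0$. The induction step uses only the weaker bound $b_j/2$, so the errors do not accumulate.

The bounds on the increments give $|\gamma_j(u)-u|\le Cb_{j_0}$. Since $\alpha>q$, they also show that the derivatives of $\gamma_j(u)-u$ on each piece are $o(1)$, as is its total jump size. In particular, on each level-$j$ cell, $g\{\gamma_j(u),x\}$ is within $C\tau^s=\omega b$ of a polynomial $\pi(u,x)$.

The vector $(\psi_0(Z),X)$ has density $w(v,x)=f\{g(v,x),x\}\partial_vg(v,x)$. Let
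$$\Sigma(v,v')=E\{Y_1Y_2\mid\psi_0(Z_1)=v,\ \psi_0(Z_2)=v'\}.$$
Conditioning further on $X_1,X_2$ does not change this function. We have
$$0\le\Sigma(v,v')\le Ce^{-cn|v-v'|},\qquad\Sigma(v,v')\ge c\ \text{ if }|v-v'|<1/n. \tag{E.6}$$
Indeed, given $Z$, the covariance is $\sigma_0^2\sum_{k,l\ge0}\lambda_0^{k+l}\{W^k(W^l)^\top\}_{12}$. These matrix entries lie in $[0,1]$ and vanish unless $k+l>n|v-v'|$. For the lower bound, keep the term $\lambda_0W_{12}$ and use $E(1/m_1)\ge1/Em_1$, conditionally on $v,v'$.

Fix an alive interval $I$, and write $\gamma=\gamma_j$. For $u\in I$, put
$$H(u,v)=\iint\Sigma(v,v')\,w(v',x')\,1\{|g(v',x')-G_j(u,x')|\le b\}\,dv'dx'.$$
Then, on a cell $I\times Q$,
$$\bar S(P)=T\Big\lfloor\frac n2\Big\rfloor\Big\lceil\frac n2\Big\rceil\int_I\int_Q\int H(u,v)\,w(v,x)\Big(1-\frac{\{g(v,x)-P(u,x)\}^2}{(j_0^2b)^2}\Big)_+dv\,dx\,du. \tag{E.7}$$

Let $H_1$ be the part of $H$ that comes from $x'$ in good cells, restricted to $|v-\gamma(u)|\le j_0b$. The good cubes over $I$ have volume at least $\nu/2$. The other contributing cubes have volume at most $\sqrt\varepsilon$.

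On a good cell, the indicator in $H$ equals 1 if $|v'-\gamma(u)|\le b/(2L)$, and it equals 0 if $|v'-\gamma(u)|>2Lb$. By (E.6) and $b\ge1/n$,
$$\int(H-H_1)\,dv\le\frac{\omega b}n,\qquad\mu(u):=\int H_1\,dv\asymp\frac bn,$$
$$e(u):=\frac1{\mu(u)}\int\{v-\gamma(u)\}H_1\,dv=O(b).$$

Let $\bar e$ be the projection of $e$ onto polynomials of degree at most $q$ in $L^2(I,\mu\,du)$. Since $\mu$ is comparable to a constant, $|\bar e|\le Cb$. Set $\gamma_{j+1}=\gamma+\bar e$ on $I$, and leave $\gamma$ unchanged on intervals that are not alive. The essential point is that $\bar e$ does not depend on $Q$.

Now let $I\times Q$ be good. On the support of $H_1$, we have $|g(v,x)-P(u,x)|\le Cj_0b<j_0^2b$, so the positive part in (E.7) can be dropped. By (C3) and (C4), there are also constants $w_Q,a_Q\asymp1$ such that, on this support,
$$w(v,x)=w_Q+O(\omega),\qquad g(v,x)=\pi(u,x)+a_Q\{v-\gamma(u)\}+O(\omega b).$$

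Integrate over $v$ in (E.7). Up to these errors, the part that depends on $P$ is a negative multiple of
$$\int_I\int_Q\mu(u)\,(P-\pi-a_Qe)^2\,dx\,du.$$
The weight does not depend on $x$. So the projection of $e$ onto the polynomials on the cell is again $\bar e$.

Put $P^*=\pi+a_Q\bar e$, and let $\|\cdot\|_\mu$ be the $L^2$ norm for the probability measure proportional to $\mu(u)\,du\,dx$ on the cell. We obtain
$$\frac{\bar S(P)}{Nb\tau^d}=\text{const}-c_Q\frac{\|P-P^*\|_\mu^2}{j_0^4b^2}+O(\omega),\qquad c_Q\asymp1, \tag{E.8}$$
where the constant does not depend on $P$.

Since $|P^*-G_j|\le Cb$, some candidate is within $C\tau b$ of $P^*$. If the cell is not noisy, (E.8) therefore gives $\|G_{j+1}-P^*\|_\mu\le\omega b$. Norms on polynomials of fixed degree are equivalent, so this bound also holds uniformly on the cell. Finally, $P^*=g\{\gamma_{j+1}(u),x\}+O(\omega b)$. This proves (E.5) for $j+1$.

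**Step V.** Let $G=G_{J+1}$ and $\gamma=\gamma_{J+1}$. By Step I, $G$ is kept in Step 3 of the algorithm. Every kept index is regular. Indeed, for fixed $x$, the preimage of an interval under $\psi_G$ has measure at most $2L+1$ times its length.

Call $z\in[0,1]^d$ *exceptional* in any of the following cases.

- The equation $G(u,x)=z_1$ has no solution. Since $G(\cdot,x)$ starts below 0 and ends above 1, such $z_1$ are skipped by jumps. The probability is $o(1)$.
- A solution exists, but $(\psi_G(z),x)$ is not in a good cell. By (E.4), the probability is at most $C\nu+o(1)$, with $C$ independent of $\nu$.
- The value $\psi_G(z)$ is within $1/n$ of an endpoint of a level-$J$ interval. The probability is $O\{1/(n\tau_J)\}=o(1)$.
- The value $\psi_0(z)$ is within $2/n$ of both $\gamma(I)$ and $\gamma(I')$, for distinct level-$J$ intervals. It then lies within $2/n$ of an endpoint of an image, or is crossed by a downward jump of $\gamma$. The probability is $o(1)$.

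By (A.1), pairs with an exceptional member contribute at most $C\nu+o(1)$ to $\delta(\psi_G,\psi_0)$.

At all other points, (E.5) gives $\psi_0=\gamma(\psi_G)+o(1/n)$. If two such points are linked by either index, the last two exclusions force their $\psi_G$-values into the same level-$J$ interval. There $\gamma'=1+o(1)$. The pair can then be discordant only if its $\psi_0$-distance is $\{1+o(1)\}/n$, an event of probability $o(1/n)$.

Since $\nu$ is arbitrary and $\delta\le C$ always, we conclude that $E\min_{\hat{\mathcal F}}\delta\to0$.

Let $\mathcal F$ contain every index that Step 3 could produce. By (E.1),
$$\log|\mathcal F|\le CJ\tau_J^{-d}=o(N).$$
Theorem 1 now gives the convergence.

It remains to count operations. There are $\exp(Cj_0\tau_{j_0}^{-d})=O(n)$ starting charts and $O(\log n)$ stages. Each stage has $n^{O(1)}$ cells and $n^{O(1)}$ candidates per cell. Each score is a sum of $T$ integrals of piecewise polynomials of fixed degree with $O(n)$ pieces. Step 3 evaluates $O(nN^2)$ likelihoods. ∎

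### Appendix F: Proof of Theorem 5

Lemma 1 gives $\|W_t(\psi)\|\le\sqrt2$. Hence the eigenvalues of $\Omega_t(\theta)$ again lie in $[c,C]$. Put $\bar A=\sum_k\lambda_kA_{12}(\psi_k)$, let $\bar A_0$ be its true value, and define
$$D=(\sigma-\sigma_0)^2+nE(\bar A-\bar A_0)^2.$$
We claim that, for a suitable labeling,
$$D\asymp(\sigma-\sigma_0)^2+\sum_k\{(\lambda_k-\lambda_{0k})^2+\delta(\psi_k,\psi_{0k})\}. \tag{F.1}$$
The upper bound on $D$ holds for every labeling. The right side is bounded, so for the lower bound we may assume that $D$ is below a small constant.

Fix $k$. Consider the pairs linked by $\psi_{0k}$, by no other true index, and by at most one candidate index. By (A.1) and (C5), they have probability at least $c/n$. On them, $\bar A_0=\lambda_{0k}$ and $\bar A\in\{0,\lambda_1,\dots,\lambda_K\}$. So one of these values is within $C\sqrt D$ of $\lambda_{0k}$.

Because the subset sums are separated, that value is not 0, and different $k$ give different coefficients. Relabel accordingly. Whenever some layer is discordant, we then have $|\bar A-\bar A_0|\ge\varsigma-C\sqrt D\ge\varsigma/2$. This proves (F.1).

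We now repeat Steps II–III of Appendix B, with
$$R_\theta=N(\sigma-\sigma_0)^2+\sum_k\Big\{N(\lambda_k-\lambda_{0k})^2+\sum_tR_t(\psi_k)\Big\},$$
where $R_t(\psi_k)$ is computed against $\psi_{0k}$. Bound (B.2) follows from (F.1), Lemma 3 and Hölder's inequality.

A pair isolated in the union of all $2K$ graphs gives a block with eigenvalues $(1\mp\bar A)^2/\sigma^2$. So (B.3) follows from Lemma 2 with
$$h=(\sigma-\sigma_0)^2A_{12}(\psi_{01})+(\bar A-\bar A_0)^2.$$
The rest of Appendix B is unchanged, and the entropy calculation in Appendix C gives the rate. ∎
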